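# Refinement Schedules for Sampling-based LTL Verification of Continuous-time Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** AP-observation automata check a continuous-time signal against a Linear Temporal Logic (LTL) formula, assuming that at most one switch of an atomic proposition occurs within a sampling period. We ask whether repeated refinement of the period can replace this assumption. Call a formula *sound* for a schedule of periods if every right-continuous, finitely variable signal whose samples are accepted in all late rounds satisfies the formula. For schedules that shrink the period by at least a fixed factor in each round, we prove a dichotomy. If the ratios of consecutive periods are unbounded, the sound formulas are exactly those closed in the alphabetic topology, and soundness is PSPACE-complete. If the ratios are bounded, soundness is $\Pi^1_1$-hard; for repeated halving it is $\Pi^1_1$-complete. Moreover, dividing the period by an integer $b\ge2$ in each round is sound for strictly more formulas than dividing it by $b+1$.

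## 1 Introduction

Automata read words, whereas physical systems produce signals in continuous time. A verification method that connects the two must choose a time step and justify that nothing relevant is lost between steps. Pruekprasert and Eberhart [14] introduced *AP-observation automata* for this purpose. They chop a signal into slices of length $\tau$, record one of four observations for each atomic proposition (AP) on each slice, and prove that acceptance implies satisfaction of an LTL formula. Their Assumption 1 requires that, within time $\tau$, (1) no proposition switches twice and (2) no two propositions switch.

To meet condition (2), they suggest taking $\tau$ small, which works when the speed is bounded and the boundaries of the AP regions are a positive distance apart. In general, no $\tau$ is small enough. Over an infinite horizon, a trajectory may pass ever closer to a corner where two boundaries cross, or enter a region ever more briefly. A natural response is to repeat the check with $\tau/2$, $\tau/4$, and so on. Every switch is then resolved in some round, but no round need resolve them all. This leads to our question: *for which formulas does acceptance in all late rounds imply that the signal satisfies the formula?* These are the formulas for which refinement is guaranteed to expose every violation.

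Earlier work on sampling mostly restricts the signals. Furia and Rossi [6] relate the dense and sampled semantics under a minimum dwell time, and Fainekos and Pappas [4] use a robustness margin and bounds on the dynamics. Abdulla, Krčál, and Yi [1] decide whether one sampling rate preserves the untimed language of a timed automaton. Ikeda, Yamagata, and Kihara [10] study the convergence of satisfaction probabilities of metric formulas as the period tends to zero.

Closest in spirit is closure under inverse digitization, introduced by Henzinger, Manna, and Pnueli [9] and proved undecidable for timed automata by Ouaknine and Worrell [12]. Digitization rounds time stamps but keeps every state, so all untimed properties are closed under it. Sampling loses states, and we show that undecidability then arises for untimed LTL.

**Contribution.** We consider schedules $\tau_0>\tau_1>\cdots$ with $\inf_k\tau_k/\tau_{k+1}>1$, and right-continuous signals with finitely many switches in bounded time.

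- The formulas sound for *every* schedule are those closed in the alphabetic topology of Diekert and Kufleitner [3]. Any one schedule with unbounded ratios is sound for exactly these formulas.
- For *every* schedule with bounded ratios, soundness is $\Pi^1_1$-hard. Hardness persists if all periods in $(0,1]$ are tried, and if the signals satisfy condition (1).
- The schedules $(b^{-k})_k$, for $b=2,3,\dots$, define a strictly decreasing hierarchy of sound formulas, whose intersection consists of the closed formulas.

The mechanism is that, with bounded ratios, each round can certify that the previous one did not miss too much. Successive rounds can then check successive steps of a computation. To our knowledge, this dependence on the schedule has not been studied. The alphabetic topology, and the PSPACE-completeness of closedness for languages given by Büchi automata, are due to [3]. Our reduction starts from a variant of the recurring correspondence problems of Harel [8] and Finkel [5].

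**Outline.** Section 2 states the problem and the main theorem. Sections 3, 4, and 5 treat unbounded, constant, and bounded ratios. Section 6 gives examples. Three proofs are deferred to Appendix A.

**Notations.** We write $\mathbb N$ for the nonnegative integers and $\mathrm{im}(w)$ for the set of letters that occur infinitely often in $w$. A *subword* is a subsequence. A *stuttering* of a word repeats each letter a finite, positive number of times.

## 2 Signals, Samples, and LTL Specifications

### 2.1 Signals

Formulas are LTL formulas without the next operator, over a finite set $\mathrm{AP}$ that may depend on the formula. They do not distinguish a word from its stutterings. We write $L(\varphi)\subseteq(2^{\mathrm{AP}})^\omega$ for the set of words that satisfy $\varphi$.

A *signal* $\varsigma\colon\mathbb R_{\ge0}\to2^{\mathrm{AP}}$ is presented by a word $w$ and times $0=t_0<t_1<\cdots$ tending to infinity. It has value $w(i)$ on the *piece* $[t_i,t_{i+1})$. We use the signal semantics of [14], but assign each switching instant to the piece on its right. By induction on formulas, the truth value at any time in piece $i$ equals the truth value at position $i$ of $w$. Hence $\varsigma\vDash\varphi$, meaning truth at time 0, holds iff $w\vDash\varphi$.

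### 2.2 Samples and AP-observation Automata

The *sample* of $\varsigma$ with period $\tau$ is the word
$$s_\tau(\varsigma)=\varsigma(0)\,\varsigma(\tau)\,\varsigma(2\tau)\cdots.$$
It *hits* a piece if the piece contains a point of the grid $\tau\mathbb N$. A half-open interval of length at least $\tau$ contains a grid point. One of length at most $n\tau$ contains at most $n$.

Identify the observations $A,Z,E,N$ of [14] with the pairs $(1,1),(1,0),(0,1),(0,0)$. The *endpoint chopping* of $\varsigma$ assigns to each proposition and each slice $[n\tau,(n+1)\tau]$ the pair of values at the two ends of the slice. Under Assumption 1 of [14], it agrees with the chopping used there, up to the convention at switching instants. It remains defined without that assumption, and the labels of the grid abstraction in [14, Section 3.3] are computed from endpoints alone.

**Proposition 1.** *The generalized AP-observation automaton $\mathcal A_\varphi$ of [14] accepts the endpoint chopping of $\varsigma$ with period $\tau$ iff $s_\tau(\varsigma)\vDash\varphi$.*

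The proof is in Appendix A.1. From now on we work with samples.

### 2.3 Refinement Schedules

A *schedule* is a sequence $T=(\tau_k)_{k\in\mathbb N}$ of positive reals whose *ratios* $\tau_k/\tau_{k+1}$ have infimum greater than 1. The sample, grid, and slices of *round $k$* are those with period $\tau_k$.

A *counterexample* to $\varphi$ for $T$ is a signal that violates $\varphi$ although its samples satisfy $\varphi$ in all sufficiently late rounds. The formula is *$T$-sound* if it has no counterexample.

**Problem 1.** Fix a schedule $T$. Given $\varphi$, decide whether $\varphi$ is $T$-sound.

Call $\varphi$ *closed* if every word $w\notin L(\varphi)$ has a prefix $x$ such that
$$w\in x\cdot\mathrm{im}(w)^\omega\qquad\text{and}\qquad x\cdot\mathrm{im}(w)^\omega\cap L(\varphi)=\emptyset .$$
This says that $L(\varphi)$ is closed in the alphabetic topology [3], whose basic open sets of infinite words are the sets $x\Theta^\omega$, for $\Theta$ a set of letters. Safety formulas and $\Box\Diamond p$ are closed, while $\Diamond\Box p$ is not.

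**Theorem 1.** *Let $T$ be a schedule.*

1. *If the ratios of $T$ are unbounded, then a formula is $T$-sound iff it is closed, and Problem 1 is PSPACE-complete.*
2. *If the ratios of $T$ are bounded, then Problem 1 is $\Pi^1_1$-hard. It is $\Pi^1_1$-complete if $T$ is also a computable sequence of rationals.*

## 3 Closed Specifications and Unbounded Ratios

A fine sample reproduces a long prefix of the signal and afterwards shows only letters that recur. For closed formulas, this is enough.

**Lemma 1.** *If $\varphi$ is closed and $\varsigma\nvDash\varphi$, then $s_\tau(\varsigma)\nvDash\varphi$ for all sufficiently small $\tau$.*

*Proof.* Let $w$ be the word of $\varsigma$, and take $x$ as in the definition of closedness. If $\tau$ is at most the length of each of the first $|x|$ pieces, the sample is a stuttering of $x$ followed by a word in $\mathrm{im}(w)^\omega$. It therefore violates $\varphi$. ∎

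For the converse, we first put a failure of closedness into a periodic form. Let $\mathcal B$ and $\mathcal B'$ be nondeterministic Büchi automata for $\varphi$ and $\neg\varphi$, with $n_1$ and $n_2$ states. For a state $r$ of their product, let $\Theta(r)$ be the set of letters read on cycles through $r$.

**Lemma 2.** *The following are equivalent.*

1. *$\varphi$ is not closed.*
2. *The product has a reachable state $r=(q,q')$ such that $q'$ is accepting in $\mathcal B'$ and $\mathcal B$ accepts some word of $\Theta(r)^\omega$ from $q$.*
3. *There are finite words $u,v,y,z$, with $u,v,z$ nonempty and $|v|\le4n_1^2n_2$, such that $yz$ is a subword of $v$, $\;uv^\omega\nvDash\varphi$, and $uv^nyz^\omega\vDash\varphi$ for all $n\in\mathbb N$.*

This is an automaton form of the algebraic criterion in [3, Lemma 3.10]. We prove it in Appendix A.2.

The next lemma uses one large ratio to make several new letters appear in the same round. The grids need not be nested.

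**Lemma 3.** *Suppose that all ratios of $T$ are at least $\lambda>1$ and infinitely many exceed $2\ell\Lambda$, where $\Lambda=\lambda/(\lambda-1)$. Let $\varsigma$ be a signal with word $w$ whose piece lengths have a positive lower bound. Let $w'$ arise from $w$ by inserting at most $\ell$ letters in total at boundaries between pieces.*

*For each $k_0$, there is a signal $\varsigma'$ with word $w'$, again with a positive lower bound on piece lengths, such that:*

1. *its pieces differ from those of $\varsigma$ only in the intervals $(t-\tau_0,t)$, for $t$ an insertion boundary, and the letters inserted at $t$ lie in that interval;*
2. *its samples in rounds below $k_0$ are those of $\varsigma$;*
3. *each of its samples is the corresponding sample of $\varsigma$, a stuttering of $w$, or a stuttering of $w'$.*

*Proof.* Let $\delta$ be the lower bound, and increase $k_0$ so that $\tau_{k_0}\le\delta/2$. Choose $0<\varepsilon\le\min(\delta/2,\tau_0)$ so that, for each insertion boundary $t$, the interval $I_t=(t-\varepsilon,t)$ contains no grid point of a round below $k_0$.

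The grids of rounds $0,\dots,k$ have at most
$$\sum_{j\le k}\Big(\frac{\varepsilon}{\tau_j}+1\Big)\le\frac{\varepsilon\Lambda}{\tau_k}+k+1$$
points in $I_t$. Since $\tau_k$ decreases geometrically, we can choose $k\ge k_0$ with $k+2\le\varepsilon\Lambda/\tau_k$ and $\tau_k/\tau_{k+1}>2\ell\Lambda$. These points then cut $I_t$ into at most $2\varepsilon\Lambda/\tau_k$ open intervals. One of them has length at least $\tau_k/(2\Lambda)>\ell\tau_{k+1}$.

Place the letters to be inserted at $t$ consecutively in that interval, each with length $\tau_{k+1}$. End the preceding piece where they begin, and start the following piece where they end. Every old piece keeps length at least $\delta/2$.

Rounds below $k_0$ are unaffected. Rounds $k_0,\dots,k$ hit all old pieces and no new piece, so their samples are stutterings of $w$. Later rounds hit all pieces, so their samples are stutterings of $w'$. ∎

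**Theorem 2.** *If $\varphi$ is not closed, there is $\ell\le2^{O(|\varphi|)}$ with the following property. If all ratios of a schedule $T$ are at least $\lambda>1$ and infinitely many exceed $2\ell\lambda/(\lambda-1)$, then $\varphi$ is not $T$-sound.*

*Proof.* Take $\mathcal B$ and $\mathcal B'$ of size $2^{O(|\varphi|)}$ [17], take $u,v,y,z$ from Lemma 2, and put $\ell=|v|$. We construct signals $\varsigma_n$ with word $w_n=uv^nyz^\omega$, all of whose samples under $T$ satisfy $\varphi$.

In $\varsigma_0$, give every piece length $\tau_0$. All its samples are stutterings of $w_0$. Let $\theta_0<\theta_1<\cdots$ be the starting times of its copies of $z$.

The word $w_{n+1}$ arises from $w_n=uv^n(yz)z^\omega$ by inserting at most $\ell$ letters, which turn the factor $yz$ into $vy$. The new copy of $y$ is inserted entirely at the end of this factor. Obtain $\varsigma_{n+1}$ from $\varsigma_n$ by Lemma 3 with $k_0=n$. Its samples satisfy $\varphi$, because those of $\varsigma_n$ do and so do $w_n$ and $w_{n+1}$.

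By induction, for $n\ge1$, the displayed factor $yz$ of $\varsigma_n$ begins after time $\theta_n-\tau_0$ and ends at time $\theta_{n+1}$. Thus the passage to $\varsigma_{n+1}$ changes nothing before time $\theta_n-2\tau_0$. The pieces therefore stabilize on every bounded interval, and define a signal $\varsigma$ with word $uv^\omega$. This signal violates $\varphi$.

The round-$k$ sample of $\varsigma_n$ is the same for all $n>k$. It is therefore the round-$k$ sample of $\varsigma$, and it satisfies $\varphi$. ∎

*Proof of Theorem 1(1).* Lemma 1 and Theorem 2 give the characterization.

The states of $\mathcal B$ and $\mathcal B'$ have polynomial-size descriptions, and their transitions can be checked in polynomial space [17]. Membership of a letter in $\Theta(r)$ is a reachability question in the product, so it too can be checked in polynomial space. Using this test, we can guess and verify Lemma 2(2), step by step, without storing $\Theta(r)$. Savitch's theorem gives the upper bound.

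Satisfiability of next-free LTL is PSPACE-hard [16]. Given $\psi$ and a fresh proposition $p$, consider $\psi\wedge\Diamond\Box p$. If $\psi$ is unsatisfiable, this formula is closed.

Otherwise, take a model of $\psi$ and double each letter, making $p$ true in the first copy and false in the second. The resulting word $w$ violates $\Diamond\Box p$. Deleting all second copies after any prefix gives a model of $\psi\wedge\Diamond\Box p$, and every basic neighbourhood of $w$ contains such a model. So the formula is not closed. ∎

Unlike soundness, convergence of the verdicts does not depend on the schedule.

**Corollary 1.** *For any schedule, the following are equivalent: for every signal, the samples in all sufficiently late rounds give $\varphi$ the same truth value as the signal; both $\varphi$ and $\neg\varphi$ are closed.*

*Proof.* One direction is Lemma 1. For the other, convergence makes $\varphi$ and $\neg\varphi$ sound for every subsequence of the schedule. Choose a subsequence with unbounded ratios and apply Theorem 1(1). ∎

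## 4 Constant Ratios

With bounded ratios, a formula can limit how much a sample misses. Think of a wheel with $m$ positions. A single sample cannot tell a small advance from a small advance plus a full turn. If the next round also reports only small advances, however, the full turn must be hidden in one of its slices as well. This cannot continue forever.

For a nondecreasing function $f$, the *advance* on a slice $[t,t']$ is $f(t')-f(t)$.

**Lemma 4.** *Suppose that every slice of each round $k$ of $T$ is covered by at most $C$ consecutive slices of round $k+1$. Let $f\colon\mathbb R_{\ge0}\to\mathbb N$ be nondecreasing and right-continuous, with jumps of size at most $d$, and let $m>Cd$. If every advance in rounds $k\ge k_0$ is congruent modulo $m$ to one of $0,\dots,d$, then all these advances are at most $d$.*

*Proof.* Call a slice in a round $k\ge k_0$ *long* if its advance exceeds $d$. By the congruence, its advance is then at least $m>Cd$. So a minimal cover by slices of the next round contains a long slice.

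Starting from one long slice, we obtain a long slice in every later round, each meeting the previous one. Since $\sum_k\tau_k<\infty$, they stay in a bounded interval, where $f$ has finitely many jumps. A sufficiently short slice in that interval contains at most one jump and is not long, a contradiction. ∎

For an integer $b\ge2$, let $T_b=(b^{-k})_k$, and let $\mathrm{Snd}_b$ be the class of $T_b$-sound formulas. For $m\ge3$, name $m$ distinct valuations $\mathbf 0,\dots,\mathbf{m-1}$, and use the same names for the propositional formulas that define them. With indices modulo $m$, put
$$\mathit{wheel}_m=\Diamond\Box\mathbf 0\ \wedge\ \Box\bigvee_{j<m}\Big(\Box\mathbf j\vee\big(\mathbf j\wedge(\mathbf j\mathbin{\mathrm U}(\mathbf{j+1}))\big)\Big).$$
This formula says that the wheel moves only forward, one position at a time, and finally rests at $\mathbf 0$.

**Theorem 3.** *We have $\mathrm{Snd}_2\supsetneq\mathrm{Snd}_3\supsetneq\cdots$, and $\bigcap_b\mathrm{Snd}_b$ is the class of closed formulas. More precisely, $\mathit{wheel}_m\in\mathrm{Snd}_b$ iff $b<m$.*

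*Proof.* *Inclusions.* Let $2\le b<c$. On each interval $[n,n+1]$, put the law of $n+\sum_{j\ge1}\xi_jc^{-j}$, where the $\xi_j$ are independent and uniform in $\{0,\dots,b-1\}$. Let $h(t)$ be the total mass of $[0,t]$.

The Cantor function $h$ is continuous, nondecreasing, and onto $\mathbb R_{\ge0}$. Its advance on every slice of period $c^{-k}$ is $0$ or $b^{-k}$. Hence $\varsigma\circ h$ is a signal with the same word as $\varsigma$, and $s_{c^{-k}}(\varsigma\circ h)$ is a stuttering of $s_{b^{-k}}(\varsigma)$. Counterexamples for $T_b$ thus give counterexamples for $T_c$.

*Soundness for $b<m$.* Suppose that all late samples of $\varsigma$ satisfy $\mathit{wheel}_m$. The second conjunct is a safety formula, so $\varsigma$ satisfies it by Lemma 1.

Let $f(t)$ be the initial position plus the number of switches up to time $t$. Lemma 4, with $C=b$ and $d=1$, shows that all advances in a late round are $0$ or $1$. The sample in that round is eventually $\mathbf 0$, so $f$ is eventually constant. Hence $\varsigma\vDash\Diamond\Box\mathbf 0$.

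*Unsoundness for $b\ge m$.* By the inclusions, it suffices to treat $b=m$. For $n\in\mathbb N$ and $0\le j<m$, give the signal value $\mathbf j$ on
$$[\,n+jm^{-n-1},\ n+(j+1)m^{-n-1}),$$
and value $\mathbf 0$ elsewhere. The wheel turns forever. Round $k$ sees the turns with $n<k$ completely and misses all others. Its sample is a stuttering of $(\mathbf 0\,\mathbf 1\cdots(\mathbf{m-1}))^k\mathbf 0^\omega$, which satisfies $\mathit{wheel}_m$.

*Intersection.* Closed formulas belong to every $\mathrm{Snd}_b$ by Lemma 1. By Theorem 2 with $\lambda=2$, a formula that is not closed lies outside $\mathrm{Snd}_b$ once $b>4\ell$. ∎

## 5 Bounded Ratios and Undecidability

Fix a schedule $T$ with bounded ratios, and an integer $C$ with $\tau_k/\tau_{k+1}\le C-1$ for all $k$. Then $C$ satisfies the covering hypothesis of Lemma 4.

### 5.1 A Correspondence Problem

Let $\Gamma$ be a finite alphabet of *upper* letters and $\bar\Gamma$ a disjoint copy of *lower* letters. For a word $x$ with infinitely many letters of each kind, let $\mathrm{up}(x),\mathrm{low}(x)\in\Gamma^\omega$ be its two projections, with bars removed.

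An instance of the *tail problem* is a language $K\subseteq(\Gamma\cup\bar\Gamma)^\omega$ of such words, given by a first-order sentence. A *solution* is a word $x\in K$ for which $\mathrm{up}(x)$ and $\mathrm{low}(x)$ have a common infinite suffix.

**Lemma 5.** *From a primitive recursive tree $W\subseteq\mathbb N^*$, one can compute an instance $K$ that has a solution iff $W$ has an infinite branch. Every solution computes an infinite branch.*

The proof is in Appendix A.3. The existence of an infinite branch in a primitive recursive tree is $\Sigma^1_1$-complete [15, Chapter 16], so the tail problem is $\Sigma^1_1$-hard.

### 5.2 The Specification

Each letter of $x$ will be carried by one turn of a wheel, and a sample may miss a bounded part of each turn. The formula requires the upper and lower turns to come into full view at the same pace as the period shrinks.

Set
$$D=3C,\qquad G=3D+7,\qquad d=G+1,\qquad m=Cd+1 .$$
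We use letters $(\gamma,j)$ with *datum* $\gamma\in\Gamma\cup\bar\Gamma$ and *position* $0\le j<m$. Encode them by one proposition for each datum, together with $p_1,\dots,p_{m-1}$, where $p_i$ holds iff $i\le j$.

A *cell* is a word $(\gamma,j_1)\cdots(\gamma,j_r)$ with $0=j_1<\cdots<j_r<m$ such that:

- at most $G$ positions are missing;
- the missing positions form at most three maximal intervals, called *gaps*.

The *loss* of a cell is its number of missing positions. A word is *cellular* if it is a stuttering of an infinite concatenation of cells. This decomposition is unique, since a cell has at least two letters and contains position 0 only at its start. The *data word* lists the data of the cells.

Write $\alpha_0,\alpha_1,\dots$ for the cells with upper data and $\beta_0,\beta_1,\dots$ for those with lower data. A pair $(i,j)$ is a *front* if:

- **(F1)** $\alpha_i$ and $\beta_j$ carry the same symbol of $\Gamma$, ignoring the bar;
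- **(F2)** their losses differ by at most 2;
- **(F3)** all $\alpha_{i'}$ with $i'<i$ and all $\beta_{j'}$ with $j'<j$ have loss 0;
- **(F4)** all $\alpha_{i'}$ with $i'>i$ and all $\beta_{j'}$ with $j'>j$ have loss at least $G-2$.

A word is *legal* if it is cellular, its data word belongs to $K$, and it has a front.

Legality is first-order definable: there are finitely many possible cells, the sentence for $K$ can be relativized to the starts of cells, and a front is specified by two such starts. Legality is also invariant under stuttering. Every first-order language of infinite words is effectively LTL-definable [7], and the next operator can be effectively removed when the language is stutter-invariant [13]. We can therefore compute a formula $\varphi_K$ whose models are exactly the legal words.

### 5.3 Correctness

**Lemma 6.** *If $K$ has a solution, there is a signal $\varsigma\nvDash\varphi_K$ with $s_\tau(\varsigma)\vDash\varphi_K$ for every $\tau\in(0,\tau_0]$. In this signal, each proposition keeps each value for at least time $\tau_0$.*

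*Proof.* Let $x\in K$ satisfy $\mathrm{up}(x)(i_0+n)=\mathrm{low}(x)(j_0+n)$ for all $n\in\mathbb N$. Take cells of loss 0 with data word $x$. In $\alpha_{i_0+n}$ and $\beta_{j_0+n}$, give position $h\in\{1,\dots,G\}$ length $\tau_02^{-(nG+h)}$. Give all other pieces length $\tau_0$.

The word of this signal has no front, by (F4), so it violates $\varphi_K$. Positions $0$ and $m-1$ always last $\tau_0$. By our encoding, each proposition therefore keeps each value for at least that long.

Given $\tau\in(0,\tau_0]$, choose $e\in\mathbb N$ with $\tau_02^{-e-1}<\tau\le\tau_02^{-e}$. Write $e=nG+h$ with $0\le h<G$. Call a piece *short* if its length is at most $\tau_02^{-e-1}$. Every other piece is hit.

The short pieces of a cell are consecutive, number at most $G$, and have total length less than $\tau_02^{-e}<2\tau$. At most two of them are hit, so the missed ones form at most three gaps. The sample is thus cellular, with data word $x$.

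The cells $\alpha_{i_0+n}$ and $\beta_{j_0+n}$ each have $G-h$ short pieces, so their losses lie in $[G-h-2,\,G-h]$. Earlier cells of the same kind have no short pieces, and later ones have $G$. Hence $(i_0+n,j_0+n)$ is a front of the sample. ∎

**Lemma 7.** *Every counterexample to $\varphi_K$ for $T$ has a cellular word, whose data word is a solution of $K$.*

*Proof.* Let $\varsigma$ violate $\varphi_K$ and have legal samples in all rounds $k\ge k_0$. We consider only these rounds.

*Step 1: the samples and the signal have corresponding cells.* The signal switches infinitely often, since its samples do. Present it by maximal pieces, with word $w$. Once repeated letters are collapsed, the samples in late rounds begin with arbitrarily long prefixes of $w$. Cells have bounded length, so $w$ is a concatenation of cells.

In a cellular word, give position $j$ of cell number $c\ge0$ the *rank* $mc+j$. Consecutive ranks differ by at most $d$. Let $f(t)$ be the rank in $w$ of the piece containing $t$.

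Since the samples are cellular, every advance of $f$ is congruent modulo $m$ to one of $0,\dots,d$. By Lemma 4, every advance is at most $d$. The ranks computed within a sample start at $0=f(0)$, and their increments also lie in $\{0,\dots,d\}$ and are congruent to the advances of $f$. As $d<m$, the letter sampled at time $t$ has rank exactly $f(t)$.

Thus cell $c$ of a sample consists of the letters hit in cell $c$ of the signal. In particular, the signal and all these samples have the same data word $x\in K$.

*Step 2: the loss of a cell changes by at most $D$ between adjacent rounds.* Let $J$ be a gap of cell $c$ in round $k$, and let $k'=k\pm1$. The set $\{t\mid f(t)\in mc+J\}$ is a half-open interval, possibly empty, that avoids the grid of round $k$. Its length is less than $\tau_k\le C\tau_{k'}$. So at most $C$ positions of $J$ are present in round $k'$.

There are at most three gaps, so the loss in round $k'$ is at least the loss in round $k$ minus $D$. Exchanging the rounds proves the claim.

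*Step 3: the two coordinates of a front move together.* Let $(i,j)$ and $(i',j')$ be fronts in adjacent rounds, with loss functions $g$ and $g'$. We claim that
$$i'-i=j'-j\in\{-1,0,1\}.\tag{$*$}$$
The hypotheses are symmetric in the two rounds and in the two kinds of cell. It therefore suffices to show that $i<i'$ implies $i'=i+1$ and $j<j'$.

If $i+1<i'$, then $g(\alpha_{i+1})\ge G-2>D$ and $g'(\alpha_{i+1})=0$, contrary to Step 2. So $i'=i+1$.

By (F3), $g'(\alpha_i)=0$. Step 2 and (F2) give
$$g(\beta_j)\le D+2.$$
By (F4), $g(\alpha_{i'})\ge G-2$. Step 2 and (F2) give
$$g'(\beta_{j'})\ge G-4-D=2D+3.$$
If $j'\le j$, then $g(\beta_{j'})\le D+2$, by the first bound or by (F3). Step 2 gives $g'(\beta_{j'})\le2D+2$, a contradiction. This proves $(*)$.

*Step 4: the front moves to infinity.* Choose a front $(i_k,j_k)$ in each round. The loss of any fixed cell equals its loss in $w$ in all late rounds. A pair chosen infinitely often would therefore be a front of $w$. This would make $w$ legal, whereas $\varsigma\nvDash\varphi_K$.

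By $(*)$, the difference $j_k-i_k$ is a constant $\Delta$. Since no pair is chosen infinitely often, $i_k\to\infty$. It moves in steps of at most one, so it takes every sufficiently large value. By (F1), $\mathrm{up}(x)(i)=\mathrm{low}(x)(i+\Delta)$ for all sufficiently large $i$. Thus $x$ is a solution. ∎

*Proof of Theorem 1(2).* By Lemmas 6 and 7, $\varphi_K$ is $T$-sound iff $K$ has no solution. Lemma 5 gives $\Pi^1_1$-hardness.

For the upper bound, code a signal by its word and the rational cuts of its piece boundaries. Being a code is arithmetical. If $T$ is a computable sequence of rationals, the samples are arithmetical in the code, uniformly in the round. Satisfaction of $\varphi$ is uniformly arithmetical, by translation to a deterministic Muller automaton. Soundness is therefore a universal quantification over codes of an arithmetical condition. ∎

The reduction also applies to denser families of periods. Say that $\varphi$ is *sound for a set $P$* of periods with infimum 0 if every signal whose samples satisfy $\varphi$ for all sufficiently small $\tau\in P$ satisfies $\varphi$.

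**Corollary 2.** *If $P$ contains a schedule with bounded ratios, as $\{1/n\mid n\ge1\}$ and $(0,1]$ do, then soundness for $P$ is $\Pi^1_1$-hard. This remains true if only signals satisfying condition (1) for some $\tau>0$ are considered.*

*Proof.* Build $\varphi_K$ for that schedule. If $K$ has a solution, Lemma 6 gives a counterexample for $P$ that satisfies condition (1). Otherwise, Lemma 7 excludes every counterexample. ∎

**Corollary 3.** *For every schedule with bounded ratios, some formula has counterexamples, but none whose word is computable.*

*Proof.* Take a primitive recursive tree that has an infinite branch but no computable one [15, Chapter 16], and apply Lemmas 5–7. ∎

## 6 Illustrative Example

Counterexamples can come from simple dynamics. The function
$$x(t)=\cos\big(2\pi(t-\tfrac13)\big)+e^{-t}$$
is an output of a three-dimensional linear system. Let $p$ hold when $x(t)\le1$, with right limits taken at the isolated times where $x(t)=1$. Since $x(n+\frac13)>1$ for every $n$, the signal violates $\Diamond\Box p$. The grid $2^{-k}\mathbb N$ stays a positive distance from $\mathbb N+\frac13$, so every sample under repeated halving satisfies $\Diamond\Box p$.

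In fact, $\Diamond\Box p$ is unsound for every schedule: place the $n$-th pulse of $\neg p$ after time $n$ and away from the first $n$ grids. It is nevertheless sound for $(0,1]$. This follows from the lemma of Croft [2] and Kingman [11], which says that an unbounded open subset of $\mathbb R_{>0}$ contains infinitely many multiples of $\tau$ for a dense set of $\tau$.

The next table classifies the nine specifications in the experiments of [14], together with a wheel formula. The last column refers to convergence on all signals, as in Corollary 1.

| Specification | Sound for | Verdicts converge |
|---|---|---|
| $\Box r$, $\ \Diamond p$, $\ c\mathbin{\mathrm U}b$, $\ b\mathbin{\mathrm R}c$, $\ \Diamond(g\wedge\Diamond p)$ | every schedule | yes |
| $\Box r\wedge\Diamond p\wedge\Diamond c$, $\ \Box r\wedge\Diamond(g\wedge\Diamond p)$ | every schedule | yes |
| $\Box\Diamond g$ | every schedule | no |
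| $\Diamond\Box r$ | no schedule | no |
| $\mathit{wheel}_4$ | $T_2$ and $T_3$, but no $T_b$ with $b\ge4$ | no |

For each formula in the first row, its truth value on a word is fixed by a finite prefix together with the absence of certain letters afterwards. So the formula and its negation are closed. This property is preserved by conjunction, which gives the second row. The formula $\Box\Diamond g$ is closed, but its negation is not.

The last row needs only two propositions. If the four positions are the readings of a quadrature encoder, it says that a shaft turns forward and finally stops at position $\mathbf 0$. Halving the period exposes every violation, while quartering it does not.

## 7 Conclusions

Refinement can replace the timing assumption of AP-observation automata for every closed specification, whatever the schedule. Among schedules that shrink the period at least geometrically, those with unbounded ratios give nothing more. Those with bounded ratios have a $\Pi^1_1$-hard soundness problem, even though the specifications do not mention time bounds.

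These results concern all finitely variable signals. They do not determine the complexity of soundness for trajectories of a restricted class of dynamical systems, nor whether a finite symbolic model can certify the samples in each round. For the set of all periods, we have proved only a lower bound, and the exact degree remains open.

## A Omitted Proofs

### A.1 Proof of Proposition 1

A noninitial state of $\mathcal A_\varphi$ assigns a pair $(\psi^0,\psi^1)$ of bits to each subformula $\psi$. Boolean connectives act coordinatewise. For $\psi=\psi_1\mathbin{\mathrm U}\psi_2$, the sixteen rows of the consistency table [14, Fig. 3] say exactly that
$$\psi^0=\psi_2^0\vee(\psi_1^0\wedge\psi^1),\qquad \psi_2^1\le\psi^1\le\psi_1^1\vee\psi_2^1 .$$
The rules for release are dual.

Transitions identify the second bits of one state with the first bits of the next. A run on the endpoint chopping is therefore a labelling of the sample positions by truth values of subformulas that obeys the usual expansion laws. The displayed inequalities add nothing, since they follow from the expansion law at the next position.

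The accepting set for $\psi$ excludes that, from some position on, $\psi$ is always labelled true and $\psi_2$ always false. Release is again dual. As in [17], induction on subformulas shows that the actual truth values form the only labelling that satisfies these conditions. The initial transition requires $\varphi$ to be true at position 0. ∎

### A.2 Proof of Lemma 2

(1)⇒(2). Let $w\notin L(\varphi)$ witness that $\varphi$ is not closed. Put $\Theta=\mathrm{im}(w)$, and choose $n_0$ such that all letters from position $n_0$ on belong to $\Theta$. Let $Q_\Theta$ be the set of states from which $\mathcal B$ accepts some word of $\Theta^\omega$.

For every $n\ge n_0$, the set $w(0)\cdots w(n-1)\,\Theta^\omega$ meets $L(\varphi)$. So $\mathcal B$ has a run on this prefix whose states from position $n_0$ on lie in $Q_\Theta$. By König's lemma, it has an infinite run on $w$ with the same property.

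Pair this run with an accepting run of $\mathcal B'$ on $w$. Some state $r=(q,q')$, with $q\in Q_\Theta$ and $q'$ accepting, occurs infinitely often. Every letter of $\Theta$ is read between two of its occurrences, so $\Theta\subseteq\Theta(r)$.

(2)⇒(3). From $q$, the automaton $\mathcal B$ accepts a word $yz^\omega$ over $\Theta(r)$, with $z$ nonempty and $|yz|\le2n_1$. For each successive letter of $yz$, choose a cycle through $r$ that reads this letter and has length at most $2n_1n_2$. Let $v$ be the concatenation of their labels, and let $u$ label a nonempty path from an initial state to $r$. Then $yz$ is a subword of $v$, the automaton $\mathcal B'$ accepts $uv^\omega$, and $\mathcal B$ accepts every $uv^nyz^\omega$.

(3)⇒(1). All letters of $yz$ occur in $v$. Hence every basic neighbourhood of $uv^\omega$ contains $uv^nyz^\omega$ for all large $n$. ∎

### A.3 Proof of Lemma 5

Fix a computable bijection between $\mathbb N^*$ and $\mathbb N$. Construct a nondeterministic counter machine, with counters $1,\dots,r$ and a distinguished state $q_*$, that behaves as follows from *any* configuration in state $q_*$:

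1. It clears all counters but the first, and decodes the first as $\sigma\in\mathbb N^*$.
2. It guesses $a\in\mathbb N$ and checks whether $\sigma a\in W$.
3. If so, it returns to $q_*$ with the code of $\sigma a$ in the first counter. Otherwise it blocks.

It does not visit $q_*$ in between. Thus every return to $q_*$ extends the coded sequence by one entry. There is a run that visits $q_*$ infinitely often iff $W$ has an infinite branch, and every such run computes a branch.

Let $\Gamma$ consist of the states and the symbols $1,\dots,r$. Write a configuration as $q\,1^{n_1}\cdots r^{n_r}$. Encode a step from state $q$ to state $q'$ as $q\,\bar q'\,B_1\cdots B_r$. The block $B_i$ depends on what the instruction does to counter $i$:

| Action on counter $i$ | Block $B_i$ |
|---|---|
| leave unchanged | a word of $(i\bar\imath)^*$ |
| increment | a word of $(i\bar\imath)^*\bar\imath$ |
| decrement | a word of $(i\bar\imath)^*i$ |
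| test for zero | the empty word |

The upper and lower projections of this code are the configurations before and after the step.

Let $K$ consist of all infinite concatenations of step codes in which the upper letter $q_*$ occurs infinitely often. No relation between consecutive steps is required. The step codes form a star-free language and are delimited by upper state letters, so $K$ is effectively first-order definable.

An infinite branch gives a run that visits $q_*$ infinitely often. The code of this run is a solution, since its lower projection is its upper projection without the first configuration.

Conversely, let a solution encode steps $c_n\to c_n'$ for $n\in\mathbb N$. State letters delimit configurations, so a common suffix gives an integer $s$ with $c_n'=c_{n+s}$ for all large $n$. Infinitely many $c_n$ are in state $q_*$.

If $s=0$, some configuration in state $q_*$ steps to itself. This is impossible, since a return to $q_*$ lengthens the coded sequence.

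If $s<0$, some residue class modulo $|s|$ contains infinitely many large indices $n_1<n_2<\cdots$ of configurations in state $q_*$. There is a run from each $c_{n_{l+1}}$ to $c_{n_l}$. The lengths of the coded sequences then strictly decrease with $l$, which is impossible.

Hence $s>0$. For a suitable large $n$, the run $c_n\to c_{n+s}\to c_{n+2s}\to\cdots$ visits $q_*$ infinitely often. Given the two integers $n$ and $s$, this run, and hence an infinite branch of $W$, is computable from the solution. ∎
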